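\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\node}{\mathbf v}
\newcommand{\onode}{\mathbf w}
\newcommand{\tree}{\mathcal T}
\newcommand{\Reg}{\mathcal R}
\newcommand{\DT}{\mathsf{Trees}}
\newcommand{\PR}{\mathsf{Prunings}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The Memory Cost of Choosing Splits in Online Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online forests such as Aggregated Mondrian Forests draw their splits without looking at the labels, and one would like them to select split coordinates on the fly.
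We determine how much memory this takes.
Consider $n$ observations with $d$ features, where $n$ is polynomial in $d$, and a learner that retains $M\le dn$ bits.
We prove that the minimax regret against decision trees with $k\le d$ leaves is $\min(n,kdn/M)$, up to a factor $n^{o(1)}$.
This rate is attained by refitting on a random subsample, so no online method makes essentially better use of its memory.
In particular, learning a tree with $d$ leaves from polynomially many noiseless uniform examples requires $d^{2-o(1)}$ bits, where earlier lower bounds were $d^{1+o(1)}$.
When the splits are fixed in advance, as in a Mondrian tree of logarithmic depth, we show that the minimax regret is instead $k\sqrt{n/M}$ up to logarithmic factors, and we give an efficient algorithm that attains it on every sequence.
\end{abstract}

\section{Introduction}

We study online regression by a learner that cannot keep its data.
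Pairs $(x_1,y_1),\dots,(x_n,y_n)$ in $\mathcal X\times\{-1,1\}$ arrive one at a time.
At round $t$ the learner uses a function $\wh f_t:\mathcal X\to[-1,1]$, computed from at most $M$ bits retained from the past.
It suffers the loss $\ell(\wh f_t(x_t),y_t)$, where
\[
\ell(p,y)=(p-y)^2/8 .
\]
With this normalization, $\ell\le 1/2$ and $e^{-\ell(\cdot,y)}$ is concave.

The AMF algorithm of \citet{amf} has regret $O(k\log n)$ against every pruning with $k$ leaves of a random tree.
Its splits ignore the labels, and it keeps one leaf per observation.
Its authors conclude by asking for an online procedure that selects the split coordinates.
With unlimited resources one could store the sample and refit at each round, so the issue is whether an online procedure can do better than that.
We settle this for memory, in the worst case over trees. Our contributions are the following.
\begin{itemize}
\item \emph{When the splits must be learned, subsampling is optimal.}
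Against trees with $k\le d$ leaves on $d$ features, every learner has excess risk at least $n^{-o(1)}\min(1,kd/M)$ throughout a stream of polynomial length (Theorem~\ref{thm:main}).
This is the risk of a batch method given the $M/d$ observations that fit in memory.
The bound determines the minimax regret (Corollary~\ref{cor:learned}).

\item \emph{Decision trees need nearly quadratic memory.}
Even with noiseless labels and uniform features, beating a random guess takes about $kd$ bits.
This is the size of a whole training set, although the tree itself takes $O(k\log d)$ bits.
For streams of arbitrary polynomial length, the best bounds we know of were $d^{1+o(1)}$.

\item \emph{Fixing the splits changes the exponent.}
Against the prunings of a given tree, the optimal regret is $k\sqrt{n/M}$ up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Thus the guarantee of AMF requires almost linear memory, but with less memory one can do much better than subsampling.
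\end{itemize}

\begin{table}[h]
\centering
\caption{The two trade-offs, up to factors $n^{o(1)}$, in the ranges given in Section~\ref{sec:theory}.}
\medskip
\begin{tabular}{lccc}
\toprule
Splits & Regret with $M$ bits & Bits for regret $o(n)$ & Bits for regret $k$\\
\midrule
fixed & $k\sqrt{n/M}$ & $k$ & $n$\\
learned & $kdn/M$ & $kd$ & $dn$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Learners with bounded memory}

An \emph{$M$-bit learner} has a random seed $\omega$, independent of the data, and states $S_t\in\{0,1\}^M$, with $S_0$ fixed.
It computes
\[
S_t=F_t(S_{t-1},x_t,y_t,\omega),\qquad \wh f_t(x)=F'_t(S_{t-1},x,\omega),
\]
where $F_t$ and $F'_t$ are arbitrary measurable maps.
The seed, the clock and the computation within a round are free.
The minimax regret against a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$ is
\[
\Reg_n(\mathcal G,M)=\inf_{\text{learner}}\ \sup_{(x_t,y_t)_{t\le n}}\ \sup_{g\in\mathcal G}\
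\E\sum_{t=1}^n\big[\ell(\wh f_t(x_t),y_t)-\ell(g(x_t),y_t)\big].
\]
Suppose that $f\in\mathcal G$ is drawn from a prior and that, given $f$, the data are i.i.d.\ with $\E[y\mid x]=f(x)$.
The expected regret against $f$ is then
\begin{equation}\label{eq:iid}
\frac18\sum_{t=1}^n\E\|\wh f_t-f\|^2 ,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm under the law of $x$.
All our lower bounds are proved in this setting.

\subsection{Fixed and learned splits}

A \emph{tree partition} $\Pi$ of depth $H$ attaches a cell $C_\node\subseteq\mathcal X$ to each node $\node$ of the complete binary tree of depth $H$.
The root cell is $\mathcal X$, and the cells of two siblings partition that of their parent.
A \emph{pruning} $\tree$ is a subtree containing the root in which every node has zero or two children.
We write $\PR_k(\Pi)$ for the functions that are constant on the leaf cells of some pruning with at most $k$ leaves.
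The learner may consult $\Pi$ freely.
This covers a Mondrian partition cut at depth $H$, which does not depend on the data and can be part of the seed.

For learned splits we take $\mathcal X=\{-1,1\}^d$.
The class $\DT_{k,d}$ consists of all decision trees with at most $k$ leaves, where each interior node tests an arbitrary coordinate and each leaf carries a value in $[-1,1]$.

\subsection{Related previous works}

\paragraph{Online trees.}
Hoeffding trees \citep{domingos} choose splits greedily from running statistics.
Mondrian forests \citep{mondrian} draw them at random.
AMF aggregates the prunings of a Mondrian tree by context tree weighting \citep{ctw,helmbold}.
\citet{kuzborskij} and \citet{liautaud} use prunings to obtain locally adaptive regret bounds, with no constraint on memory.

\paragraph{Prediction with little memory.}
Bounded memory has been studied for compression \citep{gagie,deplump} and for the estimation of smooth regression functions \citep{quan}.
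For $E$ unstructured experts, the optimal regret is $\sqrt{En/M}$ up to logarithms \citep{srinivas,pengzhang,pengrubinstein}.
That bound is not useful here, because the number of trees is exponential in $k$.

\subsection{Organization of the paper}

Section~\ref{sec:algo} describes two forecasters.
Section~\ref{sec:theory} states their guarantees and the matching lower bounds.
Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Two forecasters with bounded memory}\label{sec:algo}

\subsection{Learned splits: aggregation on a subsample}\label{sub:subsample}

Let $\mathcal F$ be the finite set of trees in $\DT_{k,d}$ whose leaf values are multiples of $1/n$, and let $m=\lfloor M/(d+1)\rfloor$.
Store each observation independently with probability $m/(2n)$, as long as there is room.
Predict with the average of $g(x_t)$ over $g\in\mathcal F$, with weights proportional to $e^{-L(g)}$, where $L(g)$ is the total loss of $g$ on the stored observations.
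This is label efficient prediction \citep{labelefficient} for an exp-concave loss.
It serves only as a benchmark, since its running time is exponential in $k$.

\subsection{Fixed splits: aggregation with probes}\label{sub:probes}

The second forecaster has an integer parameter $m\le n$. Put
\[
A_0=\lceil\sqrt{mn}\,\rceil,\qquad q=m/A_0,\qquad \tau=10\log n,\qquad L=\lceil\log_2n\rceil .
\]
There is one \emph{layer} for each depth $i=0,\dots,H$.
Layer $i$ receives the forecast $p^{i-1}_t$ of the previous layer, with $p_t^{-1}=0$, and returns a corrected forecast $p^i_t$.
The final prediction is $p^H_t$.

A layer follows only a few nodes, each through a \emph{probe}.
A probe stores its birth round $s$, the mean $\wh y$ of the labels it has seen, a cumulative gain $\Gamma$, and two weights $w_0,w_1$.
It also stores its \emph{score}, the largest value taken by $\Gamma$ so far.
Initially $\wh y=\Gamma=0$ and $(w_0,w_1)=(1-n^{-2},n^{-2})$.

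\begin{algorithm}[h]
\small
\caption{Round $t$ in layer $i$}\label{alg:layer}
\begin{algorithmic}[1]
\STATE Let $\node$ be the node of depth $i$ containing $x_t$, and let $b=p_t^{i-1}$
\STATE Toss a coin of bias $q$. If it succeeds and $\node$ has no probe, create a probe on $\node$
\IF{$\node$ has a probe}
\STATE Output $p^i_t=(w_0b+w_1\wh y)/(w_0+w_1)$
\STATE Once $y_t$ is revealed, let $\Delta=\ell(b,y_t)-\ell(\wh y,y_t)$. Add $\Delta$ to $\Gamma$, and update the score and $\wh y$
\STATE Replace $(w_0,w_1)$ by $\big(w_0+n^{-2}w_1e^\Delta,\ (1-n^{-2})w_1e^\Delta\big)$
\ELSE
\STATE Output $p^i_t=b$
\ENDIF
\FOR{each probe whose age $A=t-s+1$ lies in $\{A_0,2A_0,4A_0,\dots\}$}
\STATE If its score is less than $\tau$, delete it and go to the next probe
\STATE Its \emph{class} is $(A,\lceil s/A\rceil,l)$, where $2^l\tau\le\text{score}<2^{l+1}\tau$
\STATE If $m$ probes have already been admitted to this class, delete it. Otherwise admit it
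\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:layer} discards a useful probe only when $m$ others have been about as useful, and their gains will pay for the loss.
To cap the memory, the forecaster stops and predicts $0$ if some layer has more than $6m$ successful coins within $A_0$ consecutive rounds.
Creating probes at random is the sample-and-hold idea of \citet{estan}.
The weights are a one-way version of fixed share \citep{herbster}.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Related works on memory lower bounds}

\citet{raz16} proved that learning a parity takes quadratic memory or exponentially many examples.
The method was extended by \citet{raz17}, \citet{grt} and \citet{beame}.
\citet{krt} and \citet{grt} treat sparse parities, which shows that trees of linear size need superlinear memory or superpolynomially many examples.
This route cannot give more than $d^{1+o(1)}$ bits, since a parity of $\log_2k$ coordinates is identified by $O(\log k\log d)$ stored examples.
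For noisy labels, \citet{gklr} gain a factor equal to the inverse square root of the excess risk.

\citet{bbs} obtain bounds of order $d\kappa\cdot\kappa/n$, up to logarithms, for natural models described by $\kappa$ bits.
Their hard distributions, like ours, involve many hidden subpopulations.
These bounds equal the size of a training set when $n$ is close to $\kappa$, but they decay as the stream grows.
Ours holds for every polynomial stream length and has the optimal dependence on the excess risk.

\subsection{Learned splits}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is $n_0$ such that the following holds whenever
\[
n\ge n_0,\qquad n^\eps\le d\le n,\qquad 5\log n\le k\le d,\qquad 1\le M\le dn .
\]
Let the data be i.i.d., with $x$ uniform on $\{-1,1\}^d$ and $\E[y\mid x]=f(x)$.
\begin{enumerate}
\item[(i)] There is a prior on $f\in\DT_{k,d}$ under which every $M$-bit learner satisfies, for all $t\le n+1$,
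\[
\E\|\wh f_t-f\|^2\ \ge\ 8n^{-\eps}\min\Big(1,\frac{kd}{M}\Big).
\]
\item[(ii)] Suppose also that $k\ge n^\eps$ and $M\le n^{-\eps}kd$.
There is a prior on $\{-1,1\}$-valued $f\in\DT_{k,d}$ under which every $M$-bit learner with $\{-1,1\}$-valued predictions satisfies $\P(\wh f_t(x)\ne f(x))\ge 1/2-1/n$ for all $t\le n+1$, where $x$ is a fresh point.
\end{enumerate}
\end{theorem}

In (ii) the labels are noiseless.
Take $k=d$ and $n=d^c$, where $c$ is any positive integer.
Then $d^{2-o(1)}$ bits are needed to learn trees with $d$ leaves, and hence DNF formulas with $d$ terms.
Storing $O(d\log d)$ examples suffices, so the exponent $2$ is optimal.
Part (i) gives the whole trade-off.

\begin{corollary}\label{cor:learned}
In the range of Theorem~\ref{thm:main}, for an absolute constant $C$,
\[
n^{-\eps}\min\Big(n,\frac{kdn}M\Big)\ \le\ \Reg_n(\DT_{k,d},M)\ \le\ C\log n\,\min\Big(n,\frac{kdn}M\Big).
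\]
The upper bound is attained by the forecaster of Section~\ref{sub:subsample}.
\end{corollary}

\paragraph{Idea of the proof.}
The hard tree first reads a few hidden coordinates, which form an \emph{address}.
It then outputs a sparse parity specific to that address.
A learner that knew the address coordinates could filter the stream and learn the parities one at a time with little memory.
However, the address coordinates stay invisible until some parity is learned.
Learning a parity requires remembering several examples with the same address, and without the address coordinates these can only be collected by chance.
The proof makes this circular reasoning rigorous by considering the first round at which any parity becomes visible.

\begin{remark}
Part (i) also holds for features uniform on $[-1,1]^d$, because a learner for binary features can draw the magnitudes from its seed and average its prediction over them.
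By Pinsker's inequality it also bounds the excess logarithmic loss.
\end{remark}

\subsection{Fixed splits}

\begin{theorem}\label{thm:upper}
Let $n\ge3$, let $\Pi$ be any tree partition of depth $1\le H<n$, and let $11L\le m\le n$.
The forecaster of Section~\ref{sub:probes} uses $O(mHL^2(H+L))$ bits, and $O(HL)$ arithmetic and dictionary operations per round.
For every sequence, every $k\le m/(11L)$ and every $g\in\PR_k(\Pi)$, its expected regret against $g$ is at most
\[
75\,k\log n\,\sqrt{n/m}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n\ge20$, and let $\Pi$ have nonempty cells and depth $H\ge\log_2(16n)$.
If $k\ge2\log_2(16n)$ and $1\le M\le n$, then, for an absolute constant $c>0$,
\[
\Reg_n(\PR_k(\Pi),M)\ \ge\ \frac{c}{\log^3n}\min\big(n,\,k\sqrt{n/M}\big).
\]
\end{theorem}

When $H=O(\log n)$, the two bounds agree up to logarithms for $Ck\log^5n\le M\le n$.
For example, regret $\sqrt{kn}$ costs about $k$ bits with fixed splits, and about $d\sqrt{kn}$ bits with learned splits.

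\section{Conclusion}\label{sec:conclusion}

With splits drawn in advance, an online tree can extract far more from a stream than the observations that fit in its memory.
If it must compete with arbitrary splits, this advantage disappears.
An online feature selection method that improves substantially on subsampling must therefore rely on further assumptions, such as a detectable marginal effect of the relevant features.

Some questions remain open.
Our lower bound loses a factor $n^\eps$, and it does not grow with $k$ beyond $k=d$.
It concerns a single pass over the data.
Our upper bounds assume that the sequence does not depend on the learner's coins.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\delta=\eps/5$, $j=\lceil7/\delta\rceil\ge35$ and $r=\lceil14j/\delta\rceil$.
Throughout this proof, $n$ is large in terms of $\eps$, and implied constants depend only on $\eps$.

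\paragraph{The hard trees.}
Let $\kappa\le N=2^h$ be powers of two such that
\begin{equation}\label{eq:cond}
\kappa\le dn^{-2\delta},\qquad n^\delta\big(2+Mn^\delta/d\big)\le N\le n^2 .
\end{equation}
Among the coordinates of $x$, set aside $h$ groups of size $\lfloor d/(2h)\rfloor$, forming a vector $u$.
Set aside $r$ further groups of size $\lfloor d/(2r)\rfloor$, forming a vector $v$.

An \emph{addressing} $\alpha$ picks one coordinate in each group of $u$.
The values of these coordinates form the address $\alpha(u)\in\{-1,1\}^h$.
An address is \emph{active} if its first $h-\log_2\kappa$ entries equal $1$, so there are $\kappa$ active addresses.

A \emph{key} picks one coordinate in each group of $v$, and its character $\chi(v)$ is the product of these coordinates.
The characters are orthonormal, and their number is
\[
D=\lfloor d/(2r)\rfloor^r\ge n^{\delta r}\ge n^{14j}.
\]

Let $\theta=(\alpha,R)$, where $R=(R_z)$ lists one key for each active address $z$.
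Under the prior, $\alpha$ and the keys are independent and uniform. Set
\[
f_\theta(x)=\begin{cases}\chi_{R_z}(v)&\text{if }z=\alpha(u)\text{ is active},\\ 0&\text{otherwise.}\end{cases}
\]
This is a tree with at most $h+\kappa2^r$ leaves, and $\|f_\theta\|^2=\E_x|f_\theta(x)|=\kappa/N$.

\begin{proposition}\label{prop:core}
Under~\eqref{eq:cond}, every $M$-bit learner satisfies $\E\langle\wh f_t,f_\theta\rangle\le 2\kappa/(nN)$ for all $t\le n+1$.
\end{proposition}

\paragraph{Deduction of the theorem.}
Let $\kappa$ be the largest power of two not exceeding $\max(1,kn^{-2\delta})$.
Let $N$ be the smallest power of two that is at least $\max(\kappa,\,2n^\delta+Mn^{2\delta}/d)$.
Then~\eqref{eq:cond} holds, and $h+\kappa2^r\le2\log_2n+\kappa2^r\le k$.
Since $\kappa\ge\max(1,kn^{-2\delta}/2)$, we have
\[
\kappa/N\ge\tfrac18n^{-4\delta}\min(1,kd/M).
\]
Proposition~\ref{prop:core} gives $\E\|\wh f_t-f_\theta\|^2\ge(1-4/n)\kappa/N$, which proves (i).
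Under the assumptions of (ii) we have $N=\kappa$, so every address is active.
The error probability is then $(1-\E\langle\wh f_t,f_\theta\rangle)/2\ge1/2-1/n$.

It remains to prove Proposition~\ref{prop:core}.
We borrow from \citet{raz17} and \citet{grt} the ideas of stopping when a likelihood ratio becomes large, and of measuring progress towards a fixed target state.
Counting exceptional steps along a path also appears in \citet{lyu}.
The new point is to define these steps independently of $\theta$, and then to show that they cannot concentrate on one address.

\paragraph{Step 1: the stopping rule.}
Fix the seed, so that the learner is deterministic, and write $\xi_t=(x_t,y_t)$.
We use the following laws for the data.
\begin{itemize}
\item $P_\theta$ is the law given $\theta$, and $\P$ is the joint law of $\theta$ and the data.
\item For an active $z$, $Q_{\theta,z}$ is obtained from $P_\theta$ by replacing the labels at address $z$ with fair coins.
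It depends only on $\theta_{-z}=(\alpha,(R_{z'})_{z'\ne z})$.
\item Under $\P_0$, the $\xi_t$ are i.i.d.\ uniform and independent of $\theta$.
\end{itemize}
For $a\le b$, let $P^{a,b}_\theta(s,s')$ and $Q^{a,b}_{\theta,z}(s,s')$ be the corresponding probabilities that the learner, started in state $s$ at time $a$, is in state $s'$ at time $b$.
Put $K=n^5$ and
\[
\mathcal E_{a,b,z}=\big\{(\theta,s,s'):P^{a,b}_\theta(s,s')>K\,Q^{a,b}_{\theta,z}(s,s')\big\}.
\]
Summing over $s'$ shows that, for all $\theta$ and $s$,
\begin{equation}\label{eq:markov}
\sum_{s':\,(\theta,s,s')\in\mathcal E_{a,b,z}}Q^{a,b}_{\theta,z}(s,s')\le 1/K .
\end{equation}
Let $G_t$ be the event that $(\theta,S_a,S_b)\notin\mathcal E_{a,b,z}$ for all $0\le a<b\le t$ and all active $z$.
These events decrease with $t$, and $G_t$ is certain for $t\le0$.
We will show that $\P(G_n^c)\le1/n$.

\paragraph{Step 2: before stopping, a few snapshots look like noise.}
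Fix $0\le a<b\le n$ and a set $I\subseteq\{a+1,\dots,b\}$ with $|I|\le j$. Consider the record
\[
W=\big(S_a,\ (S_{i-1},\xi_i)_{i\in I},\ S_b\big).
\]
For $t\le b$, let $W_t$ consist of $S_t$ and the entries of $W$ with time index at most $t$.
Then $W_t$ is a function of $(W_{t-1},\xi_t)$, and $W_b=W$.
Put $\gamma=2^jK^{j+2}/\sqrt D$, so that $n^{j+1}\gamma\le2^jn^{11-j}\le n^{-5}$.

\begin{lemma}\label{lem:record}
For every $t\le b$,
\begin{equation}\label{eq:flat}
\E_\alpha\sum_w\E_x\Big|\E_R\big[P_\theta(G_t,W_t=w)\,f_\theta(x)\big]\Big|\le\gamma .
\end{equation}
Moreover, every $[0,1]$-valued function $g$ satisfies
\begin{equation}\label{eq:compare}
\E\big[\ind_{G_{b-1}}\,g(\alpha,W)\big]\le\E_0\big[g(\alpha,W)\big]+n\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By the Markov property, $P_\theta(W_t=w)$ is a product of at most $j+2$ transition probabilities and at most $j$ probabilities of single observations.
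Let $z$ be active, and suppose that $P_\theta(G_t,W_t=w)>0$.
By the definition of $G_t$, each transition probability is then at most $K$ times its value under $Q_{\theta,z}$.
Each observation has at most twice its probability under $Q_{\theta,z}$. Hence, in all cases,
\[
P_\theta(G_t,W_t=w)\le2^jK^{j+2}\,Q_{\theta,z}(W_t=w),
\]
and the right-hand side does not depend on $R_z$.

By orthonormality, every function $\psi$ of a key satisfies $\E_v|\E_{R_z}[\psi(R_z)\chi_{R_z}(v)]|\le\|\psi\|_\infty/\sqrt D$.
Fix $\alpha$ and $u$.
If $z=\alpha(u)$ is inactive, then $f_\theta(x)=0$.
Otherwise, fix the other keys and apply this inequality to $\psi=P_\theta(G_t,W_t=w)$.
Summing over $w$ and averaging gives~\eqref{eq:flat}.

Let $g_t(\alpha,W_t)=\E_0[g(\alpha,W)\mid\alpha,W_t]\in[0,1]$.
Under $P_\theta$, the observation $\xi_t$ is independent of the past and has density $1+yf_\theta(x)$ with respect to the uniform law.
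The term $1$ of this density turns $g_t$ into $g_{t-1}$.
The term $yf_\theta(x)$ contributes at most $\gamma$, by~\eqref{eq:flat} at time $t-1$, because $g_t$ does not depend on $R$. Thus
\[
\E[\ind_{G_{t-1}}g_t]\le\E[\ind_{G_{t-1}}g_{t-1}]+\gamma\le\E[\ind_{G_{t-2}}g_{t-1}]+\gamma .
\]
Iterating from $t=b$ down to $t=1$ gives~\eqref{eq:compare}.
\end{proof}

\paragraph{Step 3: exceptional rounds.}
Fix $a<b$ and an active $z$, and put $\eta=n^{-6}$.
Let $e=e(\theta,s,s')$ be the indicator of $\mathcal E_{a,b,z}$, and let $q_t(s,\sigma)=Q_{\theta,z}(S_a=s,S_t=\sigma)$.

We define sets $B_t(s,\sigma,s')$ of values of $v$, by induction on $t=a+1,\dots,b$.
Once $B_{a+1},\dots,B_t$ are defined (none is needed for $t=a$), set
\begin{align*}
C_t(s')&=\#\big\{i\in(a,t]:\ v_i\in B_i(S_a,S_{i-1},s')\text{ and }\alpha(u_i)=z\big\},\\
\mu_t(\theta,s,\sigma,s')&=E_\theta\big[\ind(G_t,\,S_a=s,\,S_t=\sigma)\,2^{-C_t(s')}\big],
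\end{align*}
where $E_\theta$ is the expectation under $P_\theta$.
Here $s'$ is a fixed target state.
For $t<b$, let $B_{t+1}(s,\sigma,s')$ be the set of $v$ such that, \emph{for some} $\theta_{-z}$,
\begin{equation}\label{eq:bad}
\Big|\E_{R_z}\big[e(\theta,s,s')\,\mu_t(\theta,s,\sigma,s')\,\chi_{R_z}(v)\big]\Big|>\eta\,q_t(s,\sigma).
\end{equation}
These sets do not depend on $\theta$.
The set of \emph{exceptional} rounds is
\[
U=\{i\in(a,b]:v_i\in B_i(S_a,S_{i-1},S_b)\}.
\]
Thus $C_b(S_b)$ counts the exceptional rounds with address $z$.

\begin{lemma}\label{lem:few}
Let $\Lambda=dn^{-\delta}$ and $J=\lceil M/\Lambda\rceil+1$.
Then $J\le Nn^{-\delta}$ and $\P_0(|U|\ge J)\le2^{-\Lambda}$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:cond}.
For the second we use the following tail bound \citep[Theorem~9.23]{odonnell}, in which $\mathrm e$ is Euler's number.
If $\varphi$ is a polynomial of degree at most $r$ in independent uniform signs and $\lambda\ge(2\mathrm e)^{r/2}$, then $|\varphi|>\lambda\|\varphi\|_2$ has probability at most $\exp(-r\lambda^{2/r}/(2\mathrm e))$.

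The definition of $G_t$, applied to the intervals $[0,a]$ and $[a,t]$, gives $\mu_t\le K^2q_t$.
For fixed $\theta_{-z}$, the polynomial in~\eqref{eq:bad} therefore has degree at most $r$ and norm at most $K^2q_t/\sqrt D$.
Take $\lambda=\eta\sqrt D/K^2$, so that $\lambda^{2/r}=\lfloor d/(2r)\rfloor n^{-32/r}$.
Since $32/r\le\delta/2$, inequality~\eqref{eq:bad} holds for a fraction at most $\exp(-dn^{-\delta/2}/(8\mathrm e))$ of the $v$.

By~\eqref{eq:cond}, the number of values of $\theta_{-z}$ is at most
\[
d^{h+\kappa r}=\exp\big(O(\log^2n+dn^{-2\delta}\log n)\big).
\]
This union bound is the reason for the assumption $k\le d$.
It shows that each $B_t(s,\sigma,s')$ has uniform measure at most $2^{-\Lambda}/n$.

For fixed $s'$, the set $B_i(S_a,S_{i-1},s')$ is determined before $v_i$ is drawn.
The probability that $v_i$ falls in it for at least $J$ values of $i$ is thus at most $n^J(2^{-\Lambda}/n)^J$.
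A union bound over the $2^M$ states $s'$ gives $\P_0(|U|\ge J)\le2^{M-\Lambda J}\le2^{-\Lambda}$.
\end{proof}

\paragraph{Step 4: stopping requires many exceptional rounds at one address.}

\begin{lemma}\label{lem:damp}
$\P\big(G_{b-1},\ (\theta,S_a,S_b)\in\mathcal E_{a,b,z},\ C_b(S_b)<j\big)\le2^{j+1}n^{-5}$.
\end{lemma}

\begin{proof}
Fix $\theta_{-z}$ and write $Q=Q_{\theta,z}$.
Define $\wt\mu_t$ like $\mu_t$, with $G_{t-1}$ in place of $G_t$, so that $\wt\mu_t\ge\mu_t$.
For $a\le t\le b$, let
\[
V_t=\sum_{s,\sigma,s'}\E_{R_z}\big[e(\theta,s,s')\,\wt\mu_t(\theta,s,\sigma,s')\big]\,Q^{t,b}(\sigma,s').
\]
By~\eqref{eq:markov}, $V_a\le1/K$. At the other end,
\[
V_b=\E_{R_z}E_\theta\big[\ind_{G_{b-1}}\,e(\theta,S_a,S_b)\,2^{-C_b(S_b)}\big].
\]

Let $t>a$, and write $Q(\xi)$ for the probability of one observation under $Q$.
Since $\xi_t$ is independent of the past,
\[
\wt\mu_t(\theta,s,\sigma',s')=\sum_{\sigma,\xi:\,F_t(\sigma,\xi)=\sigma'}\mu_{t-1}(\theta,s,\sigma,s')\,Q(\xi)\,\rho,
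\]
where
\[
\rho=\begin{cases}
1&\text{if }\alpha(u)\ne z,\\
(1+y\chi_{R_z}(v))/2&\text{if }\alpha(u)=z\text{ and }v\in B_t(s,\sigma,s'),\\
1+y\chi_{R_z}(v)&\text{if }\alpha(u)=z\text{ and }v\notin B_t(s,\sigma,s').
\end{cases}
\]
Which case occurs does not depend on $R_z$.
In the first two cases $\rho\le1$, and in the third~\eqref{eq:bad} fails at time $t-1$.
So in all cases
\[
\E_{R_z}[e\,\mu_{t-1}\,\rho]\le\E_{R_z}[e\,\mu_{t-1}]+\eta\,q_{t-1}(s,\sigma).
\]
Multiply by $Q(\xi)Q^{t,b}(F_t(\sigma,\xi),s')$ and sum over $\xi,s,\sigma,s'$.
We have
\[
\sum_\xi Q(\xi)Q^{t,b}(F_t(\sigma,\xi),s')=Q^{t-1,b}(\sigma,s'),
\qquad
\sum_{s,\sigma,s'}q_{t-1}(s,\sigma)Q^{t-1,b}(\sigma,s')=1,
\]
and so $V_t\le V_{t-1}+\eta$.
Hence $V_b\le1/K+n\eta=2n^{-5}$.
To conclude, average over $\theta_{-z}$ and use $\ind(C<j)\le2^{j-C}$.
\end{proof}

\paragraph{Step 5: exceptional rounds do not concentrate on one address.}

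\begin{lemma}\label{lem:collide}
$\P\big(G_{b-1},\ C_b(S_b)\ge j\big)=O(n^{-5})$.
\end{lemma}

\begin{proof}
For $I\subseteq(a,b]$ with $|I|=j$, let $g_I$ be the indicator that $I\subseteq U$ and that the addresses $\alpha(u_i)$, $i\in I$, are all equal.
If $C_b(S_b)\ge j$, then some $g_I$ equals $1$.
Because the sets $B_i$ do not depend on $\theta$, $g_I$ is a function of $\alpha$ and of the record $W$ of Step~2.
By~\eqref{eq:compare}, the probability to be bounded is at most
\[
\sum_I\E_0[g_I]+n^{j+1}\gamma\le\sum_I\E_0[g_I]+n^{-5}.
\]

Call $I$ \emph{typical} if, in each of the $h$ groups, the vectors $(u_i)_{i\in I}$ all agree on at most a fraction $(1+1/h)2^{1-j}$ of the coordinates.
By Hoeffding's inequality, a given $I$ is atypical with probability at most
\[
\beta=h\exp\big(-2\lfloor d/(2h)\rfloor4^{1-j}/h^2\big).
\]
Under $\P_0$, the addressing is independent of the data, and therefore of $U$.
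Given the data, the addresses in a typical $I$ coincide with probability at most $(1+1/h)^h2^{(1-j)h}\le3N^{1-j}$.
By Lemma~\ref{lem:few},
\[
\sum_I\E_0[g_I]\le3J^jN^{1-j}+n^j(2^{-\Lambda}+\beta).
\]
The first term is at most $3Nn^{-\delta j}\le3n^{-5}$.
The second is smaller than any power of $n$, because $d\ge n^{5\delta}$ and $h\le2\log_2n$.
\end{proof}

\paragraph{End of the proof of Proposition~\ref{prop:core}.}
If $G_n$ fails, there is a triple $(a,b,z)$ such that $G_{b-1}$ holds and $(\theta,S_a,S_b)\in\mathcal E_{a,b,z}$.
There are at most $n^3$ triples, so Lemmas~\ref{lem:damp} and~\ref{lem:collide} give $\P(G_n^c)=O(n^{-2})\le1/n$.

The function $\wh f_t$ is bounded by $1$ and determined by $S_{t-1}$.
Apply~\eqref{eq:flat} at time $t-1$, with $a=0$, $b=n$ and $I=\varnothing$. This gives
\[
\E[\ind_{G_{t-1}}\langle\wh f_t,f_\theta\rangle]\le\gamma\le n^{-3}\le\kappa/(nN).
\]
Since $|\langle\wh f_t,f_\theta\rangle|\le\kappa/N$ always, the complement of $G_{t-1}$ contributes at most $\kappa/(nN)$.
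\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:learned}}

The lower bound follows from Theorem~\ref{thm:main}(i) and~\eqref{eq:iid}.
The upper bound is trivial if $M\le kd$, since the regret is at most $n/2$. We may thus assume $m\ge1$.

First ignore the cap on the subsample.
By exp-concavity, the regret against any $g\in\mathcal F$ on the stored rounds is at most $\log|\mathcal F|=O(k\log n)$ \citep[Theorem~3.2]{plg}.
The decision to store round $t$ is independent of $\wh f_t$.
Hence the expected regret on all rounds is at most $(2n/m)\log|\mathcal F|$.

By Chernoff's bound, the cap matters with probability at most $\exp(-m/6)$, which adds at most $3n/m$.
Rounding the leaf values adds at most $1/2$.
Finally, $m\ge M/(4d)$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}

We analyze the forecaster without its stopping rule, and account for the rule at the end.
Classifying rounds by the fate of a hypothetical newcomer is a device of \citet{pengzhang} and \citet{pengrubinstein}.

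\paragraph{Profits.}
For a node $\onode$ of depth $i$, let
\[
\Phi(\onode)=\sum_{t:\,x_t\in C_\onode}\big[\ell(p^{i-1}_t,y_t)-\ell(p^i_t,y_t)\big].
\]
The \emph{profit} of a probe is the part of this sum collected during its life.
By exp-concavity, each term is at least the increase of $\log(w_0+w_1)$ in that round.
So the profit is at least the final value of $\log w_0$.
The weight $w_0$ is nondecreasing, it starts at $1-n^{-2}$, and after each visit it is at least $n^{-4}(1-n^{-2})^ne^\Gamma$. Hence
\begin{equation}\label{eq:profit}
\text{profit}\ \ge\ \max\big(-2n^{-2},\ \text{final score}-\tau/2\big).
\end{equation}

Let $g$ take the value $c_\node$ on each leaf $\node$ of a pruning $\tree$ with at most $k$ leaves.
For a leaf of depth $i$, put
\[
Y_\node(t)=\sum_{t'\le t:\,x_{t'}\in C_\node}\big[\ell(p^{i-1}_{t'},y_{t'})-\ell(c_\node,y_{t'})\big].
\]
Telescoping over the layers shows that the regret against $g$ equals
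\begin{equation}\label{eq:identity}
\sum_{\node\text{ leaf of }\tree}\big[Y_\node(n)-\Phi(\node)\big]-\sum_{\onode\notin\tree}\Phi(\onode).
\end{equation}
Fix a depth $i$ and condition on the coins of the earlier layers.
The inputs of layer $i$ are then deterministic.
Call a class \emph{full} if it eventually admits $m$ probes.
Let $\Sigma$ be the sum of $2^l$ over the full classes $(A,\cdot,l)$ of this layer.

\paragraph{Nodes outside the pruning.}
The probes of a full class are born in the same block of $A$ rounds and are all alive at its end.
They therefore lie on distinct nodes, of which at least $m-k$ are outside $\tree$.
By~\eqref{eq:profit}, each has profit at least $2^{l-1}\tau$.
A probe is admitted to at most $L$ classes, and the layer creates at most $n$ probes. Thus
\begin{equation}\label{eq:others}
\sum_{\onode\notin\tree\text{ of depth }i}\Phi(\onode)\ \ge\ \frac{(m-k)\tau\Sigma}{2L}-\frac2n\ \ge\ 5k\tau\Sigma-\frac2n .
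\end{equation}

\paragraph{Leaves of the pruning.}
Fix a leaf $\node$ of depth $i$, and let $\bar Y(t)=\max_{0\le t'\le t}Y_\node(t')$.
The running mean has regret at most $1+\log n\le\tau/2$ against any constant \citep[p.~43]{plg}.
For a visit $s$ to $\node$, let $\mathrm{sc}(s,A)$ be the score that a probe born at $s$ would have at age $A$. Then
\begin{equation}\label{eq:increase}
\bar Y(s+A-1)-\bar Y(s-1)\le \mathrm{sc}(s,A)+\tau/2 .
\end{equation}
Let $s^*$ be the birth round of the probe on $\node$ that is never deleted, with $s^*=n+1$ if there is none.
The final score of that probe is at least $Y_\node(n)-Y_\node(s^*-1)-1-\log n$.
The other probes on $\node$ lose at most $2/n$ in total.
By~\eqref{eq:profit},
\begin{equation}\label{eq:leaf}
Y_\node(n)-\Phi(\node)\le\bar Y(s^*-1)+\tau .
\end{equation}

Probes reach a given age in their order of birth.
By induction, the fate of a probe does not depend on the coins tossed after its birth.
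Call a visit $t$ an \emph{opportunity} if $\node$ has no probe when the round starts, and a probe created at $t$ would never be deleted.
This property is determined by the coins before $t$.
Each opportunity is seized with probability $q$, and there are none after one is seized.
So the number $X_\node$ of missed opportunities has mean at most $1/q$.
Each of them increases $\bar Y$ by at most $1/2$.

Every other visit before $s^*$ lies in the life $[s,s+A-1]$ of an actual or hypothetical probe on $\node$ that is deleted at age $A$.
There are two cases.
\begin{itemize}
\item $A=A_0$ and $\mathrm{sc}(s,A_0)<\tau$. We group these intervals by $\lceil s/A_0\rceil$.
\item The class of the probe is filled by older probes, and is therefore full in the actual run. We group these intervals by class.
\end{itemize}
Within a group, the intervals have the same length $A$ and start in the same block of $A$ rounds.
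The first and the last of them thus cover their union.
By~\eqref{eq:increase}, $\bar Y$ increases by at most $3\tau$ on a group of the first kind, and by at most $5\cdot2^l\tau$ on a group of the second kind.
With~\eqref{eq:leaf}, this gives
\[
Y_\node(n)-\Phi(\node)\le\tau+3\tau\lceil n/A_0\rceil+X_\node/2+5\tau\Sigma .
\]

Insert this bound and~\eqref{eq:others} into~\eqref{eq:identity}.
At each depth, the terms in $\Sigma$ have a nonpositive sum.
Since $\lceil n/A_0\rceil$ and $1/q$ are both at most $2\sqrt{n/m}$, the expected regret is at most $k(7\tau+1)\sqrt{n/m}+2$.
By Chernoff's bound, the stopping rule is triggered with probability at most $n(H+1)2^{-6m}\le1/n$.
This adds at most $1$, and the regret bound follows.

\paragraph{Memory and time.}
A layer holds at most $6m$ probes that have not yet been examined.
The living probes last admitted at age $A$ were born in a window that meets at most two blocks of length $A$.
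Since $A$ and $l$ each take at most $L$ values, a layer holds at most $6m+2mL^2$ probes.
It also needs $L^2$ admission counters, because only one block is in use for each $A$.

Store $\Gamma$, the score, $\log w_0$ and $\log w_1$ to precision $n^{-5}$, and store $\wh y$ through two integer counts.
A probe and the name of its node then take $O(H+L)$ bits.
Rounding perturbs each estimate on a probe by $O(n^{-4})$, which the slack in~\eqref{eq:profit}, \eqref{eq:increase} and~\eqref{eq:leaf} absorbs.
In each round, a layer updates at most one probe and examines at most $L$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}

We adapt the direct-sum argument of \citet{braverman} and \citet{dagan} to a single pass.

\paragraph{The prior.}
Let $N=2^h\in[8\sqrt{Mn},16\sqrt{Mn})$, and let $x$ be uniform on $N$ points, one in each cell of depth $h$.
Let $\kappa$ be the largest power of two not exceeding $\min(N,(k-1)/h)$.
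Divide the points into $\kappa$ groups of equal size.
Independently in each group, select no point with probability $1/2$, and otherwise select one point uniformly.
Let $f$ equal $a=1/(50\log n)$ on the selected cells and $0$ elsewhere.
Then $f\in\PR_k(\Pi)$, since $1+\kappa h\le k$.

Fix the seed and a round $t\le n$.
For a point $c$, let $\Delta_c$ be the total variation distance between two laws of $S_{t-1}$: given that $c$ is selected, and given that its group has no selected point.
We claim that
\begin{equation}\label{eq:tv}
\frac1N\sum_c\Delta_c\le\frac12 .
\end{equation}
Each of these two events has probability at least $\kappa/(2N)$.
Comparing $\wh f_t(c)$ with $a/2$ gives a test between them, so
\[
\E\|\wh f_t-f\|^2\ge\frac1N\sum_c\frac{a^2}4\cdot\frac{\kappa}{2N}(1-\Delta_c)\ge\frac{a^2\kappa}{16N}.
\]
The theorem then follows from~\eqref{eq:iid}.

\paragraph{Proof of~\eqref{eq:tv}.}
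Cut the first $t-1$ rounds into $J\le\lceil n/N\rceil$ blocks of length at most $N$. Note that $JM\le N/4$.
Let $T_i$ be the state after block $i$, and let $Z_{c,i}$ be the labels observed at $c$ in that block.
Condition on the sequence $X$ of features and on the selections in the groups not containing $c$.
By convexity, it suffices to bound the average of the conditional distances.
Except with probability $1/n$, the point $c$ is visited at most $6\log n$ times in every block, and we assume this.

Let $\lambda=\prod(1+ay)$ be the density of $Z_{c,i}$ when $c$ is selected, with respect to fair coins.
Put $V=6a^2\log n\le1/(400\log n)$.
Then $|\log\lambda-a\sum y|\le V$, and under either law the mean of $a\sum y$ lies in $[0,V]$.
Hoeffding's inequality with deviation $1/10$ shows that $\Omega=\{|\lambda-1|\le1/4\}$ has probability at least $1-2n^{-2}$ under either law.
Writing $E_0$ for the expectation with fair coins at $c$, set
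\[
\wt\lambda=1+(\lambda-1)\ind_\Omega-E_0[(\lambda-1)\ind_\Omega].
\]
This density is at least $1/2$ and has oscillation at most $1/2$.
Its law is within $4n^{-2}$ of the true one in total variation.
Substituting it in all blocks changes the distance by at most $4/n$.

Let $K_0$ and $K_1$ be the kernels from $T_{i-1}$ to $T_i$, under fair coins and under $\wt\lambda$.
Then $K_1/K_0=E_0[\wt\lambda\mid T_{i-1},T_i]\ge1/2$.
Moreover, $|K_1/K_0-1|$ is at most half the total variation distance between the law of $Z_{c,i}$ given $(T_{i-1},T_i)$ and its unconditional law.
Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, and then using Pinsker's inequality, we get
\[
E_0\,\mathrm{KL}(K_0\|K_1)\le2E_0(K_1/K_0-1)^2\le\tfrac14I_0(Z_{c,i};T_i\mid T_{i-1}),
\]
where $I_0$ is the mutual information under fair coins at $c$.

The group of $c$ has no selected point with probability $1/2$.
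Hence the average of this mutual information is at most $2I(Z_{c,i};T_i\mid T_{i-1},X,f)$, computed under the prior.
The chain rule, Pinsker's inequality and Jensen's inequality now give
\[
\Delta_c\le\frac5n+\Big(\frac14\sum_{i=1}^JI(Z_{c,i};T_i\mid T_{i-1},X,f)\Big)^{1/2}.
\]
Given $(T_{i-1},X,f)$, the $Z_{c,i}$ are independent across $c$.
Their informations with $T_i$ therefore sum to at most the entropy of $T_i$, which is at most $M$.
Hence
\[
\frac1N\sum_c\Delta_c\le\frac5n+\sqrt{\frac{JM}{4N}}\le\frac12 .
\]
This proves~\eqref{eq:tv}. \hfill$\square$

\begin{thebibliography}{99}\small

\bibitem[Bartlett and Wood(2011)]{deplump} N. Bartlett and F. Wood. Deplump for streaming data. \emph{DCC}, 2011.

\bibitem[Beame et~al.(2018)]{beame} P. Beame, S. Oveis Gharan and X. Yang. Time-space tradeoffs for learning finite functions from random evaluations, with applications to polynomials. \emph{COLT}, 2018.

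\bibitem[Braverman et~al.(2016)]{braverman} M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.

\bibitem[Brown et~al.(2022)]{bbs} G. Brown, M. Bun and A. Smith. Strong memory lower bounds for learning natural models. \emph{COLT}, 2022. arXiv:2206.04743.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{plg} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2005)]{labelefficient} N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[Dagan and Shamir(2018)]{dagan} Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. \emph{COLT}, 2018. arXiv:1803.01420.

\bibitem[Domingos and Hulten(2000)]{domingos} P. Domingos and G. Hulten. Mining high-speed data streams. \emph{KDD}, 2000.

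\bibitem[Estan and Varghese(2002)]{estan} C. Estan and G. Varghese. New directions in traffic measurement and accounting. \emph{SIGCOMM}, 2002.

\bibitem[Gagie(2007)]{gagie} T. Gagie. Bounds for compression in streaming models. arXiv:0711.3338, 2007.

\bibitem[Garg et~al.(2018)]{grt} S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. \emph{STOC}, 2018.

\bibitem[Garg et~al.(2021)]{gklr} S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. \emph{RANDOM}, 2021.

\bibitem[Helmbold and Schapire(1997)]{helmbold} D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 27, 1997.

\bibitem[Herbster and Warmuth(1998)]{herbster} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.

\bibitem[Kol et~al.(2017)]{krt} G. Kol, R. Raz and A. Tal. Time-space hardness of learning sparse parities. \emph{STOC}, 2017.

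\bibitem[Kuzborskij and Cesa-Bianchi(2020)]{kuzborskij} I. Kuzborskij and N. Cesa-Bianchi. Locally-adaptive nonparametric online learning. arXiv:2002.01882, 2020.

\bibitem[Lakshminarayanan et~al.(2014)]{mondrian} B. Lakshminarayanan, D. Roy and Y. W. Teh. Mondrian forests: efficient online random forests. \emph{NIPS}, 2014.

\bibitem[Liautaud et~al.(2024)]{liautaud} P. Liautaud, P. Gaillard and O. Wintenberger. Minimax-optimal and locally-adaptive online nonparametric regression. arXiv:2410.03363, 2024.

\bibitem[Lyu et~al.(2023)]{lyu} X. Lyu, A. Tal, H. Wu and J. Yang. Tight time-space lower bounds for constant-pass learning. \emph{FOCS}, 2023.

\bibitem[Mourtada et~al.(2019)]{amf} J. Mourtada, S. Ga\"iffas and E. Scornet. AMF: Aggregated Mondrian forests for online learning. arXiv:1906.10529, 2019.

\bibitem[O'Donnell(2014)]{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

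\bibitem[Peng and Rubinstein(2023)]{pengrubinstein} B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023. arXiv:2303.01673.

\bibitem[Peng and Zhang(2023)]{pengzhang} B. Peng and F. Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.

\bibitem[Quan and Lin(2022)]{quan} M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668, 2022.

\bibitem[Raz(2016)]{raz16} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.

\bibitem[Raz(2017)]{raz17} R. Raz. A time-space lower bound for a large class of learning problems. \emph{FOCS}, 2017.

\bibitem[Srinivas et~al.(2022)]{srinivas} V. Srinivas, D. Woodruff, Z. Xu and S. Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022.

\bibitem[Willems et~al.(1995)]{ctw} F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory}, 41, 1995.

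\end{thebibliography}
\end{document}
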